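\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[margin=26mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\sphere}{\mathbb S}
\newcommand{\eps}{\varepsilon}\newcommand{\e}{\mathbf e}\newcommand{\ii}{\mathrm i}
\newcommand{\cV}{\mathcal V}\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}\newcommand{\cG}{\mathcal G}
\newcommand{\sw}{\mathsf w}\newcommand{\Ap}{A_\perp}

\title{\textbf{Nonreciprocal Spherical Attention Without Collapse:}\\
Attracting Rotating States in Every Dimension}
\author{Claude}
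\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Self-attention on the sphere with identity query--key and value matrices
sends almost every configuration to a single cluster. We prove that this
conclusion fails under arbitrarily weak nonreciprocity. Fix a dimension
$d\ge2$ and any nonzero skew matrix $A$, keep the identity value matrix, and
use the score matrix $I+\eps A$. For every sufficiently small $\eps\ne0$, at
an inverse temperature of order $|\eps|^{-3}$, and for every sufficiently
large number of tokens, the flow has an exponentially attracting rotating
state whose tokens span $\R^d$. An open set of inputs therefore never
collapses. This refutes, for unmasked attention, the prediction that the
query and key matrices do not affect the final configuration. The state is a
bundle of pursuit cycles near a great circle. Weak attention links between
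the cycles act as rank-one operations on perturbations. A semigroup argument
and an observability calculation assemble these links into a feedback loop
that damps every mode not forced by symmetry.
\end{abstract}

\section{Introduction}
Self-attention with layer normalization moves each token on $\sphere^{d-1}$
toward a softmax average of all tokens. The basic theorem about this flow
concerns identity query--key and value matrices: in every dimension, at every
temperature, and for any number of tokens, almost every configuration
converges to one cluster~\cite{Markdahl,Perspective,CRMB,PRY}. Its proof uses
a gradient structure that a skew component of the scores destroys.

We ask whether the conclusion survives. There are good reasons to expect that
it does. With the identity value matrix every interaction remains attractive,
whatever the scores are. Tokens in an open hemisphere collapse for arbitrary
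scores~\cite{Perspective}. Under a causal mask, Karagodin, Polyanskiy, and
Rigollet proved almost-sure collapse for arbitrary scores, and they predicted
that the query and key matrices and the temperature are also irrelevant to
the final configuration of full attention~\cite[Section~1]{KPR}. For scores
$I+\eps A$ with $A$ skew, Alpay and Alpay~\cite{AA} found rotating triangles,
but proved them unstable at every parameter value.

The conclusion does not survive. Theorem~\ref{thm:main} gives attracting
full-rank states in every dimension and along every skew direction,
arbitrarily close to the identity. On the circle a rotating polygon suffices.
The substance of the theorem is the case $d\ge3$, where there are two
obstacles. A single ring slides off its great circle and shrinks. Several
rings can be held together by attention, but a link strengthens as it
shortens, which makes the balance unstable.

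The proof has three connected parts. We first arrange the tokens in long
pursuit cycles, along which perturbations travel as signals. We then show
that weak links between the cycles can perform enough linear operations on
these signals to stabilize the configuration. Finally, we realize the required
links by ordinary softmax attention, using only the multiplicities of the
tokens.

\section{Related Work}
\textbf{Spherical attention and clustering.}
The single-cluster theorem is due to~\cite{Markdahl,Perspective,CRMB} for
$d\ge3$ and to~\cite{PRY} for $d=2$; see the survey~\cite{Rigollet}. On the
circle it can fail when the score matrix is a sufficiently negative multiple
of the identity~\cite{PRY}. The multi-cluster states of~\cite{GKPR} and the
directed coarsening states of~\cite{AA} are metastable: they last for an
exponentially long time and then merge. We use the model of~\cite{AA} and its
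elementary reduction of coincident particles to one weighted particle.

\textbf{Attention without consensus.}
With other value matrices, stable antipodal clusters~\cite{Altafini},
additional stable clusters under a causal mask~\cite{Yi}, and periodic and
numerically chaotic motion~\cite{MJ} are known. Rotating states with
antisymmetric scores and repulsive coupling appear in~\cite{Rotation}, and
twisted states caused by rotary position embeddings in~\cite{Ye}. Here the
value matrix is the identity, the symmetric part of the score matrix is the
identity, and the tokens are exchangeable.

\textbf{Directed consensus and geometric control.}
The closest counterexamples are those of Sidorenko and Thunberg~\cite{ST}.
For a discrete-time consensus algorithm with freely chosen constant directed
weights, they obtain attracting rotating polygons for $d=2$ and
computer-verified attracting rotations for $d=3$. Our case $d=2$ uses the same
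classical pursuit polygon. Attention weights, however, are determined by the
positions and depend exponentially on them; for $d\ge3$ that dependence is
our stabilizing mechanism. The semigroup lemma adapts the saturation method
of Jurdjevic and Kupka~\cite{JK} and uses the accessibility theorem
of~\cite{JS}. The choice of masses follows the shortest-path construction of
potentials familiar from cyclic monotonicity~\cite{Rockafellar}.

\section{Spherical Interaction Model and Main Theorem}
For masses $m_j>0$, a skew matrix $A$, $M=I+\eps A$, and $\beta>0$, consider
\begin{equation}\label{eq:model}
 \dot u_i=(I-u_iu_i^\top)\sum_{j=1}^np_{ij}u_j,\qquad
 p_{ij}=\frac{m_je^{\beta u_i^\top Mu_j}}{\sum_km_ke^{\beta u_i^\top Mu_k}},
 \qquad u_i\in\sphere^{d-1}.
\end{equation}
Equal masses give the usual self-attention flow. The equations are
equivariant under $G$, the identity component of the group of orthogonal
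matrices commuting with $A$. A \emph{relative equilibrium} is a solution
$u_i(t)=e^{t\xi}u_i^*$ with $\xi$ in the Lie algebra of $G$. If the $u_i^*$
span $\R^d$, then $G$ acts freely nearby and the solution is an equilibrium of
a smooth quotient flow; see~\cite{Krupa}. We call it \emph{attracting} if all
eigenvalues of the quotient linearization have negative real part.

\begin{theorem}[Attracting full-rank states under weak nonreciprocity]\label{thm:main}
Let $d\ge2$ and let $A\ne0$ be a real skew $d\times d$ matrix. For every
sufficiently large $K$ there are $C,\eps_0>0$ such that, whenever
\[
 \boxed{0<|\eps|<\eps_0,\qquad \beta=K|\eps|^{-3},\qquad n\ge e^{C/|\eps|},}
\]
the equal-mass flow~\eqref{eq:model} has an attracting relative equilibrium.
Its particles span $\R^d$, occupy at least $1/(C|\eps|)$ distinct positions,
and include a pair with inner product below $-1/2$. In particular, on a
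nonempty open set of initial configurations the Gram matrix
$(u_i^\top u_j)$ converges exponentially to a matrix of rank $d$.
\end{theorem}

Together with the single-cluster theorem, this gives a dichotomy. Almost-sure
collapse holds for all small $\eps$, all $\beta>0$, and all $n$ if and only if
$A=0$.

\begin{corollary}[Failure on an open set of parameters]\label{cor:robust}
In the setting of Theorem~\ref{thm:main}, there is a nonempty open set of
initial configurations for which $\min_{i,j}u_i(t)^\top u_j(t)<-1/2$ for all
$t\ge0$, under every smooth, possibly time-dependent perturbation of the
vector field with sufficiently small supremum norm. Hence there is an open
set of pairs of score and value matrices, with $(I,I)$ in its closure, on
which almost-sure collapse fails for some $\beta$ and $n$.
\end{corollary}
\begin{proof}
Lift a small sublevel set of a quadratic Lyapunov function from the quotient.
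The result is a compact neighborhood of the $G$-orbit on which the inequality
holds. The vector field points strictly inward on its boundary, and so does
every uniformly small perturbation.
\end{proof}

Sections~\ref{sec:wires}--\ref{sec:spectrum} construct a stable state of a
sparse auxiliary flow for $d\ge3$. Section~\ref{sec:full} transfers it
to~\eqref{eq:model} and treats $d=2$.

\section{Pursuit Wires and Attention Gates}\label{sec:wires}
\subsection{Coordinates near a great circle}
After rescaling $A$ and changing its sign if necessary, assume $\eps>0$ and
$\|A\|_{\rm op}=1$. Put $D=d-2$ and split $\R^d=\R^2\oplus\R^D$ orthogonally
so that
\[
 A=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\oplus\Ap,\qquad\|\Ap\|_{\rm op}\le1.
\]
Let $N$ be an integer nearest to $5\pi/(2\eps)$, and set $\ell=2\pi/N$ and
$B=\beta\ell^2$. Then
\begin{equation}\label{eq:scales}
 \eps/\ell=\tfrac54+O(\ell),\qquad
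 \pi\ell B=K'+O(\ell),\qquad K'=\pi(4/5)^3K.
\end{equation}
Constants may depend on $d$, $A$, $K$, and the finite list of gates chosen
below. They never depend on $\eps$ or on the spectral parameter $s$.

For $X=(\Theta,Z)\in(\R/N\mathbb Z)\times\R^D$, put
\[
 u(X)=\rho\,(\cos\ell\Theta,\ \sin\ell\Theta,\ \ell Z),\qquad
 \rho=(1+\ell^2|Z|^2)^{-1/2}.
\]
Subscripts $\Theta,Z$ denote the two components of a vector, and $\e=(1,0)$.
For a second point $X'$ write $\Delta=\Theta'-\Theta$, with $|\Delta|\le N/2$.
In these coordinates the velocity $(I-uu^\top)u'$ is
\begin{equation}\label{eq:g}
 g(X,X')=\frac{\rho'}\rho
 \Bigl(\frac{\sin\ell\Delta}{\ell},\ Z'-Z\cos\ell\Delta\Bigr),
\end{equation}
and the score is $u^\top Mu'=1+\ell^2\Sigma(X,X')$, where
\begin{equation}\label{eq:score}
 1+\ell^2\Sigma=\rho\rho'\bigl(\cos\ell\Delta+\eps\sin\ell\Delta
       +\ell^2Z\cdot Z'+\eps\ell^2Z^\top\Ap Z'\bigr).
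\end{equation}
For bounded $\Delta,Z,Z'$, and with any fixed number of derivatives,
\begin{equation}\label{eq:flat}
 g=X'-X+O(\ell^2),\qquad\Sigma=\Sigma_0+O(\ell),\qquad
 \Sigma_0=\tfrac54\Delta-\tfrac12|X'-X|^2.
\end{equation}
Thus a query at $X$ prefers keys near $X+\frac54\e$.

\subsection{The reference configuration}
Let $z_0,\dots,z_D\in\R^D$ be the vertices of a regular simplex with unit
sides and center zero. A \emph{wire} is a pair $a=(l,\iota)$ with
$0\le l\le D$ and $\iota\in\{0,1\}$. Its reference point at \emph{site} $k$ is
\[
 \bar X_{a,k}=(\theta_a-k,\ z_a),\qquad z_a=z_l,\qquad
 \theta_a=\frac\iota{10}+\frac l{10(D+1)}\in[0,\tfrac15).
\]
These points lie on $D+1$ parallel lines and have distinct
$\Theta$-coordinates. Two of them are \emph{neighbors} if no reference point
on the line or lines containing them lies strictly between them in $\Theta$.
An \emph{edge} from $a$ to $b$ is a triple $E=(a,b,j)$ such that
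$\bar X_{a,k}$ and $\bar X_{b,k-j}$ are neighbors. Its vector is
\[
 w=w_E=(\theta_b-\theta_a+j,\ z_b-z_a).
\]
The definition gives the following properties.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item The reverse $(b,a,-j)$ of an edge is an edge. Every edge has $a\ne b$,
$|j|\le1$, and $|w_\Theta|\in(0,\frac1{10}]\cup(\frac45,\frac9{10}]$. Every
line carries an edge with $w=\e/10$.
\item The points of any two lines alternate. Over one period they are joined
by a zigzag of four edges, one for each pair of wires from the two lines.
\item The vectors of the edges from $a$ generate the cone
$\R\times\operatorname{cone}\{z_l-z_a:0\le l\le D\}$, which contains
$-(0,z_a)$ in its interior.
\end{enumerate}

\subsection{A sparse flow and its equilibria}
Take one particle $i=(a,k)$ for each wire and each $k\in\mathbb Z/N\mathbb Z$.
Its \emph{main key} is $i'=(a,k-1)$. An \emph{idle} particle attends only to
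its main key. A \emph{gate} on the edge $(a,b,j)$ also attends to the
\emph{auxiliary key} $i''=(b,k-1-j)$, with $p_{ii'}+p_{ii''}=1$ and
\begin{equation}\label{eq:odds}
 \frac{p_{ii''}}{p_{ii'}}=o_i\exp\bigl(B[\Sigma(X_i,X_{i''})-\Sigma(X_i,X_{i'})]\bigr).
\end{equation}
The constants $o_i>0$ are ours to choose. We place a fixed finite list of
gates at the sites $H,2H,3H,\dots$, one at each. The spacing $H\ge3$ is fixed
in Appendix~\ref{app:masses} and depends only on $d$. All other particles are
idle. In a frame rotating at angular speed $\sin\ell$, the \emph{sparse flow} is
\begin{equation}\label{eq:sparse}
 \dot X_i=p_{ii'}\,g(X_i,X_{i'})+p_{ii''}\,g(X_i,X_{i''})-\frac{\sin\ell}{\ell}\,\e .
\end{equation}
In the fixed frame it is $G$-equivariant.

The \emph{strength} of a gate is $q=Bp_{ii''}$; an idle particle has $q=0$.
Let $J$ be the Jacobian of~\eqref{eq:sparse} at a configuration
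$X=\bar X+O(\ell)$ with bounded strengths. The variation of $p_{ii''}$ is
$q\,p_{ii'}$ times the variation of the score difference in~\eqref{eq:odds}.
Hence~\eqref{eq:flat} gives
\begin{equation}\label{eq:J}
 J_{ii}=-I+q\,ww^\top,\qquad J_{ii'}=I-\tfrac14q\,w\e^\top,\qquad
 J_{ii''}=q\,w(\tfrac14\e-w)^\top,
\end{equation}
with errors $O(\ell)$ at gates and $O(\ell^2)$ at idle particles. A gate is
\emph{ordinary} if $q$ is within $O(\ell)$ of a fixed number in
$(0,|w|^{-2})$. It is \emph{slow}, with rate $\gamma\in\{\ell,\ell^2\}$, if
$q=|w|^{-2}+O(\ell)$ and $-\gamma$ is an eigenvalue of $J_{ii}$. The other
eigenvalues of $J_{ii}$ are then $-1+O(\ell)$.

\begin{lemma}[Closing the wires]\label{lem:closing}
Fix a finite list of ordinary gates with prescribed strengths and slow gates
with prescribed rates. For every sufficiently large $K$, one can append a
fixed number of ordinary gates so that, for all small $\eps$ and suitable
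$o_i$, the flow~\eqref{eq:sparse} has an equilibrium $X^*=\bar X+O(\ell)$ with
the prescribed strengths and rates.
\end{lemma}
\begin{proof}
Assign the nominal strength $|w|^{-2}$ to each slow gate, and let $c_a$ be the
sum of $qw$ over the given gates on wire $a$. By (E3), for large $K$ the
vector $-K'(0,z_a)-c_a$ is a strictly positive combination of all the edge
vectors from $a$. Split each coefficient into parts smaller than $|w|^{-2}$
and append the corresponding gates. With nominal strengths,
\begin{equation}\label{eq:balance}
 \sum_{\text{gates on }a}qw+K'(0,z_a)=0\qquad\text{for every wire }a.
\end{equation}

Set $X_{a,0}=\bar X_{a,0}$ and solve $\dot X_i=0$ for $X_i$ successively at
the sites $1,\dots,N$, with $p_{ii''}=q/B$. Within a site, treat the gate
last. By~\eqref{eq:flat} each equation has a unique local solution, smooth in
the preceding data. By~\eqref{eq:g} and induction, $X=\bar X+O(\ell)$ and
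\[
 X_{a,k}=X_{a,k-1}-\e+\frac qB\,w+\frac{\ell^2}2(0,z_a)+
 \begin{cases}O(\ell^3)&\text{at idle particles},\\ O(\ell^2)&\text{at gates}.\end{cases}
\]
When a slow gate is reached, $J_{ii}$ has a simple real eigenvalue
$-1+q|w|^2+O(\ell)$ that is continuous in $q$. Choose $q$ by the intermediate
value theorem so that it equals $-\gamma$.

Since $N\ell^2/2=\pi\ell$, summation and~\eqref{eq:scales} give
\[
 B\,(X_{a,N}+N\e-X_{a,0})=\sum_{\text{gates on }a}qw+K'(0,z_a)+O(\ell).
\]
The linear map from the appended strengths to the family of sums on the right
is onto. Perturb these strengths by a linear right inverse applied to a vector
$h$ in a fixed small ball. By~\eqref{eq:balance}, the right side becomes
$h+O(\ell)$, continuously in $h$. Brouwer's theorem gives a zero with
$h=O(\ell)$, and the wires close. The earlier gates are unaffected. Finally,
define $o_i$ by~\eqref{eq:odds}.
\end{proof}

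\section{Feedback Built from Attention Gates}\label{sec:feedback}
Let $\cV$ be the space of perturbations of one site, with one vector in
$\R^{1+D}$ for each wire. We complexify without comment. If $s$ is not an
eigenvalue of any $J_{ii}$, the equations $sx_i=(Jx)_i$ at the sites
$1,\dots,N$ determine $x_1,\dots,x_N\in\cV$ successively from $x_0$. Write
\[
 x_N=T(s)x_0 .
\]
We shall choose the gates to control this transfer matrix on the region
\[
 \cD=\{\operatorname{Re}s\ge0\}\cup\cD_0\cup\cD_+\cup\cD_-,\qquad
 \cD_0=\{|s|\le\ell^2/2\},\quad\cD_\pm=\{|s\mp\ii\ell|\le c_*\ell\},
\]
where $c_*\in(0,\frac12)$ is fixed in Section~\ref{sec:spectrum}. For small
$\eps$ no $J_{ii}$ has an eigenvalue in $\cD$. On $\cD$ the factor
$|1+s|^{-N}$ is bounded, and $|s+\gamma|\asymp|s|+\gamma$ for
$\gamma\in\{\ell,\ell^2\}$. Throughout this section,
\[
 s\in\cD,\qquad|s|\le N^{-1/4},\qquad\delta=|s|+\ell .
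\]
Thus $\delta=o(1)$ and $\delta^2=O(|s|+\ell^2)$.

\subsection{What a gate measures}
Let $R=\R\oplus\R^D\oplus\mathfrak{so}(D)$. An element
$r=(\varphi,\tau,\Omega)$ defines the rigid motion
$r(X)=(\varphi,\tau+\Omega Z)$. Evaluation at the reference points, written
$r(a)$, embeds $R$ in $\cV$. Put
\[
 R_0=\{r\in R:\Ap\tau=0,\ [\Ap,\Omega]=0\},
\]
and let $r^\perp$ be the component of $r$ orthogonal to $R_0$. At leading
order no gate responds to a rigid motion. The weaker responses, caused by time
dependence, by $\Ap$, and by curvature, are governed by the \emph{defect}
\[
 \zeta(r)=(r_1,r_2,\tau_3)
 =\Bigl(sr-\tfrac12\ell^2(0,\tau,0),\ \ell r^\perp,\ \ell^2\tau\Bigr)
 \in\mathcal Z:=R\oplus R\oplus\R^D.
\]
Note that $|sr|=O(|\zeta(r)|)$.

Let $\partial_r$ denote differentiation when both arguments move along $r$.
Direct differentiation of~\eqref{eq:g} and~\eqref{eq:score} gives
\begin{align}
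 \partial_rg&=(0,\Omega g_Z)+\tfrac12\ell^2\Delta^2(0,\tau)
   -\ell^2\bigl((Z'-Z)\cdot\tau\bigr)(X'-X)+O(\ell^4|\tau|),\label{eq:dg}\\
 \partial_r\Sigma&=\eps\rho\rho'\bigl(\tau^\top\Ap(Z'-Z)+Z^\top[\Ap,\Omega]Z'\bigr)
   +\ell^2\sigma(X,X')\cdot\tau+O(\ell^3|\tau|),\label{eq:dS}
\end{align}
where
\[
 \sigma(X,X')=-\Sigma_0(X,X')\,(Z+Z')+\tfrac12(|Z|^2-|Z'|^2)(Z-Z').
\]
For a gate $i$ on $E=(a,b,j)$, define
\[
 \omega_E(r)=\tfrac54\bigl(\tau^\top\Ap w_Z+z_a^\top[\Ap,\Omega]z_b\bigr),\qquad
 \sigma_E=\sigma(\bar X_i,\bar X_{i''})-\sigma(\bar X_i,\bar X_{i'}).
\]
If $E$ lies along a line, then $\omega_E=0$ and
$\sigma_E=(w_\Theta^2-w_\Theta/2)z_a$. The \emph{reading} of $E$ is the
following linear functional on $\cV\oplus\mathcal Z$:
\begin{equation}\label{eq:reading}
 y_E(v,\zeta)=(\tfrac14\e-w)\cdot\bigl(v_b-v_a+j\,r_1(a)\bigr)
   -w\cdot r_1(a)+\omega_E(r_2)+\sigma_E\cdot\tau_3 .
\end{equation}
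Its coefficients do not depend on $\eps$, $K$, or $s$.

\begin{lemma}[Local response]\label{lem:local}
Fix $r\in R$ and put $\zeta=\zeta(r)$. On a bounded number of consecutive
sites beginning at $k_0$, write a solution of $sx=Jx$ as
\[
 x_{a,k}=\bigl(r-(k-k_0)r_1\bigr)(X^*_{a,k})+v_{a,k}.
\]
At an idle particle, $v_{a,k}-v_{a,k-1}=O(\delta(|v_{a,k-1}|+|\zeta|))$. At a
gate $i=(a,k)$ on $E=(a,b,j)$,
\begin{equation}\label{eq:local}
 (s-J_{ii})(v_{a,k}-v_{a,k-1})=q\,w\,y_E(v_{k-2},\zeta)
  +O\bigl(\delta(|v_{a,k-2}|+|v_{b,k-2}|+|\zeta|)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
First apply $J$ to the rigid field $r(X^*)$. The terms $(0,\Omega g_Z)$
in~\eqref{eq:dg} have weighted sum zero because $X^*$ is an equilibrium. We
also have $X^*_{i'}-X^*_i=\e+O(\ell)$ and $p_{ii''}=O(\ell)$. The first term
of~\eqref{eq:dS} depends only on $r^\perp$. Therefore
\[
 (Jr(X^*))_i=\tfrac12\ell^2(0,\tau)
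   +q\,w\bigl(\omega_E(r_2)+\sigma_E\cdot\tau_3\bigr)
   +O(\ell^2|r^\perp|+\ell^3|\tau|).
\]
The error is $O(\ell|\zeta|)$. The same formula applied to $r_1$ gives
$(Jr_1(X^*))_i=O(\ell|\zeta|)$.

Now substitute the expression for $x$ into $sx_i=(Jx)_i$. The two keys lie
$1$ and $1+j$ sites before $i$. By~\eqref{eq:J}, these offsets contribute
\[
 r_1(a)+q\,w\bigl[-\tfrac14\e\cdot r_1(a)
        +(1+j)(\tfrac14\e-w)\cdot r_1(b)\bigr]+O(\ell|\zeta|).
\]
The sum $r_1(a)+\frac12\ell^2(0,\tau)$ cancels $sr(a)$ on the left. Since
$r_1$ is rigid, $(\frac14\e-w)\cdot r_1(b)=(\frac14\e-w)\cdot r_1(a)$. The
terms $sv_{a,k-1}$ and $s(k-k_0)r_1$ lie within the stated errors. For $q=0$
this proves the idle estimate. At a gate, use the idle estimate to replace
$v_{a,k-1}$ and $v_{b,k-1-j}$ by their values at site $k-2$. They contribute
$q\,w\,(\frac14\e-w)\cdot(v_b-v_a)$, and the terms add up to~\eqref{eq:reading}.
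\end{proof}

Let $\sw_E\in\cV$ have the entry $w_E$ on the initial wire of $E$ and zero
elsewhere. Write $v\otimes y$ for the map $x\mapsto y(x)v$.
By~\eqref{eq:J} and~\eqref{eq:local}, an ordinary gate acts on $(v,\zeta)$ as
\begin{equation}\label{eq:gate}
 I+h\,\sw_E\otimes y_E,\qquad h=\frac q{1-q|w|^2}\in(0,\infty),
\end{equation}
with error $O(\delta(|v|+|\zeta|))$. A \emph{word} is a finite list of
ordinary gates. It acts as the product of its matrices~\eqref{eq:gate}, with
the same error.

Let $Y$ be the span of the readings. A \emph{sensor} is an element of $Y$ that
depends only on $\zeta$. Write $r_m=(\varphi_m,\tau_m,\Omega_m)$ for $m=1,2$.

\begin{lemma}[Observability]\label{lem:observe}
The restrictions of the elements of $Y$ to $\cV$ form the annihilator of $R$.
All coordinates of
\[
 \varphi_1,\qquad\Omega_1,\qquad[\Ap,\Omega_2],\qquad\tau_1+\Ap\tau_2,\qquad\tau_3
\]
are sensors.
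\end{lemma}
\begin{proof}
Every reading vanishes on $R\oplus0$. Suppose all readings vanish at
$(v,\zeta)\in\cV\oplus\mathcal Z$. By duality it suffices to prove that the
displayed quantities vanish, and that $v\in R$ if $\zeta=0$.

For an edge along a line, put $x=(v_b-v_a)_\Theta+j\varphi_1$. The edge and
its reverse give
\begin{align*}
 (\tfrac14-w_\Theta)x-w_\Theta\varphi_1+(w_\Theta^2-\tfrac12w_\Theta)\,z_a\cdot\tau_3&=0,\\
 -(\tfrac14+w_\Theta)x+w_\Theta\varphi_1+(w_\Theta^2+\tfrac12w_\Theta)\,z_a\cdot\tau_3&=0.
\end{align*}
Hence $x=w_\Theta\,z_a\cdot\tau_3$ and $\varphi_1=-\frac14z_a\cdot\tau_3$.
This holds at every vertex of the simplex, so $\tau_3=0$ and $\varphi_1=0$.
It follows that $v_\Theta$ agrees on the two wires of each line.

For an edge between two lines, put $\kappa=(v_b-v_a)_\Theta$ and
$\eta=w\cdot r_1(a)=w_Z\cdot\tau_1+z_b^\top\Omega_1z_a$. The numbers
$\kappa,\eta,\omega_E(r_2)$ depend only on the ordered pair of lines and
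change sign on reversal. The sum and difference of the readings of the edge
and its reverse give
\begin{equation}\label{eq:cross}
 w_\Theta\kappa+w_Z\cdot(v_b-v_a)_Z+j\eta=0,\qquad
 \tfrac14\kappa-\eta+\omega_E(r_2)=0.
\end{equation}
Add the first equation with alternating signs along the zigzag in (E2). The
increments of $v_Z$ telescope, while $\sum w_\Theta=\sum j=1$. Thus
$\kappa+\eta=0$, and the second equation gives $\omega_E(r_2)=\frac54\eta$.

The sum of $\kappa$ around any triangle of lines is zero, so the same holds
for $\eta$ and $\omega_E(r_2)$. For a skew matrix $S$, the sum of
$z_a^\top Sz_b$ around the triangle $z_0,z_l,z_{l'}$ is
$(z_l-z_0)^\top S(z_{l'}-z_0)$. Therefore $\Omega_1=0$ and
$[\Ap,\Omega_2]=0$; for $D=1$ both statements are automatic. The identity
$\omega_E(r_2)=\frac54\eta$ now reads $w_Z\cdot(\tau_1+\Ap\tau_2)=0$, and the
vectors $w_Z$ span $\R^D$.

If $\zeta=0$, then $\kappa=0$ and $w_Z\cdot(v_b-v_a)_Z=0$ for every pair of
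wires on different lines. Hence the two wires of a line have the same $v_Z$.
The affine map taking $z_a$ to $(v_a)_Z$ has a linear part whose quadratic
form vanishes on every side of the simplex. That linear part is skew, so
$v\in R$.
\end{proof}

\subsection{What gates can compute}
Attention weights are positive, so~\eqref{eq:gate} permits only $h>0$. The
short edges remove this restriction. For $w_E=\e/10$,
\begin{equation}\label{eq:good}
 y_E(\sw_E)=-(\tfrac14-\tfrac1{10})\tfrac1{10}=-\tfrac32|w_E|^2<0 .
\end{equation}
A gate on such an edge can contract, erase, or reverse a perturbation.

\begin{lemma}[Rank-one operations]\label{lem:words}
If $v\in\cV$, $y\in Y$, and $y(v)\in\{0,-1\}$, then $I+v\otimes y$ is exactly
the matrix of a word.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:semigroup}. The vectors $\sw_E$ span $\cV$ by (E3),
and~\eqref{eq:good} supplies a negative pairing. Draw an arrow $E\to E'$ when
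$y_{E'}(\sw_E)\ne0$. If $E$ starts at an endpoint of $E'$, this pairing is
$\pm(\frac14\e-w_{E'})\cdot w_E$. By (E1) it is nonzero whenever one of the
two edges lies along a line. Thus an edge from $a$ to $b$ has arrows to and
from the along-line edges starting at $a$, and arrows from those starting at
$b$. Edges are reversible and connect all wires, so the arrow graph is
strongly connected.
\end{proof}

Fix a complement $W$ of $R$ in $\cV$, and let $\Pi$ project onto $R$ along
$W$. By Lemma~\ref{lem:observe}, a basis $v^m$ of $W$ has a dual family
$y^m\in Y$. The \emph{cleaning word} has matrix $\prod_m(I-v^m\otimes y^m)$.
It annihilates $W\oplus0$.

Sensor values are small, and slow gates amplify them. Choose edges $E_1,E_2$
with $w=\e/10$ on two different lines. Put $\sw_m=\sw_{E_m}$ and
$f_m=y_{E_m}/y_{E_m}(\sw_m)$, so that $f_1,f_2$ are dual to $\sw_1,\sw_2$.
Given a rate $\gamma$, sensors $\lambda_1,\lambda_2$, and vectors
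$b_1,b_2\in R$, a \emph{filter} consists of the following gates, in order.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The cleaning word, twice.
\item For $m=1,2$, words with matrices $I-\sw_m\otimes f_m$ and then
$I+\sw_m\otimes\lambda_m$.
\item Slow gates of rate $\gamma$ on $E_1$ and on $E_2$.
\item For $m=1,2$, words with matrices $I+\frac23b_m\otimes f_m$ and then
$I-\sw_m\otimes f_m$.
\end{enumerate}
All these words exist by Lemma~\ref{lem:words}.

\begin{lemma}[Transfer matrix of a filter]\label{lem:filter}
Suppose $\lambda_m(\zeta(r))=O(|s+\gamma|\,|r|)$ for $m=1,2$, and suppose
$b_1,b_2\in R_0$ if $\gamma=\ell^2$. Then the transfer matrix of the filter is
\[
 (F(s)+L(s))\,\Pi+O(\delta),\qquad
 F(s)r=r-\sum_{m=1}^2\frac{\lambda_m(\zeta(r))}{s+\gamma}\,b_m,
\]
where $L(s):R\to R_0$ is uniformly bounded and vanishes on $R_0$.
\end{lemma}
\begin{proof}
Let the input $x$ have norm one, and put
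$\mu=|s|+\ell^2+\ell|(\Pi x)^\perp|$. Decompose $x=r(X^*)+v$ with $v\in W$;
then $r=\Pi x+O(\ell)$ and $\zeta(r)=O(\delta)$. The first cleaning word leaves
$v=O(\delta)$. Decompose again in the same way. Now $r=\Pi x+O(\delta)$,
$\zeta=\zeta(r)=O(\mu)$, and $v\in W$ has size $O(\delta)$. The second
cleaning word leaves $v=O(|\zeta|+\delta^2)=O(\mu)$. After step (ii),
\[
 v=O(\mu),\qquad f_m(v,\zeta)=\lambda_m(\zeta)+O(\delta\mu).
\]

At a slow gate, the spectral projection for the simple eigenvalue $-\gamma$ is
$\e\e^\top+O(\ell)$. Therefore
\[
 (s-J_{ii})^{-1}=\frac{\e\e^\top+O(\ell)}{s+\gamma}+O(1).
\]
We have $\mu=O(\delta)$, so $\delta\mu=O(|s+\gamma|)$ for either rate.
By~\eqref{eq:local} and~\eqref{eq:good}, the slow gate on $E_m$ adds to $v$
the vector
\[
 -\frac32\,\frac{\lambda_m(\zeta)+e_m}{s+\gamma}\,\sw_m+O(\delta),
 \qquad e_m\in\mathbb C,\quad e_m=O(\delta\mu).
\]
The output of the first slow gate does not enter the estimate for the second,
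because~\eqref{eq:local} involves only the two wires of the gate. Both
coefficients are bounded. Step (iv) multiplies them by $\frac23$, transfers
them to the $b_m$, and erases the $\sw_m$. The output is
\[
 F(s)\Pi x-\sum_m\frac{e_m}{s+\gamma}\,b_m+O(\delta).
\]
If $\gamma=\ell$, then $e_m/(s+\gamma)=O(\mu)=O(\delta)$. If $\gamma=\ell^2$,
then $e_m/(s+\gamma)=O(\delta+|(\Pi x)^\perp|)$. Applying these bounds to
bases of $W$, $R_0$, and $R_0^\perp$ proves the claim.
\end{proof}

\section{Spectrum of the Closed Loop}\label{sec:spectrum}
Let $\mathfrak c$ be the centralizer of $\Ap$ in $\mathfrak{so}(D)$. Decompose
the range of $\Ap$ into orthogonal invariant planes. We use one filter for
each component in the following table. The $b_m$ are the corresponding basis
vectors, and $\lambda_2=0$, $b_2=0$ for a scalar component $x$.
\begin{center}\small
\begin{tabular}{llll}\toprule
Component of $r=(\varphi,\tau,\Omega)$&$\gamma$&Sensor value&Multiplier\\\midrule
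$\varphi$, or a coordinate of $\Omega$ in $\mathfrak c$&$\ell^2$&$sx$&$F_*(s)$\\
A coordinate of $\tau$ in $\ker\Ap$&$\ell^2$&$(s+\ell^2)x$&$0$\\
A coordinate of $\Omega$ in $\mathfrak c^\perp$&$\ell$&$(s+\ell)x$&$0$\\
The part of $\tau$ in an invariant plane&$\ell$&$(I+\Ap)^{-1}(s+\ell\Ap)\tau$&$F_{\nu}(s),\ F_{-\nu}(s)$\\
\bottomrule\end{tabular}
\end{center}
These sensors exist and do not depend on $s$ or $\ell$. Indeed, at
$\zeta=\zeta(r)$, Lemma~\ref{lem:observe} supplies $s\varphi$, $s\Omega$,
$\ell[\Ap,\Omega]$, $\ell^2\tau$, and
$\tau_1+\Ap\tau_2+\frac12\tau_3=(s+\ell\Ap)\tau$. The last column lists the
eigenvalues of $F(s)$ on the component. If $-\ii\nu$ is a nonzero eigenvalue
of $\Ap$, so that $0<|\nu|\le1$, they are
\[
 F_*(s)=\frac{\ell^2}{s+\ell^2},\qquad
 F_\nu(s)=1-\frac{s-\ii\nu\ell}{(1-\ii\nu)(s+\ell)}
         =\frac{\ell-\ii\nu s}{(1-\ii\nu)(s+\ell)}.
\]
This list of gates depends only on $d$ and $A$. We next choose $K$ and append
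the gates of Lemma~\ref{lem:closing}, and only then take $\eps$ small.

\begin{proposition}[Stability of the sparse state]\label{prop:spectrum}
For small $\eps$, the linearization $\bar J$ of the sparse flow at $X^*$,
taken modulo $G$, has no eigenvalue with nonnegative real part. Moreover,
\begin{equation}\label{eq:resolvent}
 \|(s-\bar J)^{-1}\|\le N^C\qquad(\operatorname{Re}s\ge0).
\end{equation}
\end{proposition}
\begin{proof}
Removing the links from site $0$ to site $1$ makes $J$ block triangular. Hence
\[
 \det(s-J)=\chi(s)\prod_i\det(s-J_{ii}),\qquad\chi(s)=\det(I-T(s)).
\]
The eigenvalues of $J$ in $\cD$ are the zeros of $\chi$, with multiplicity.

\emph{Approximation of the determinant.}
We claim that $T$ is bounded and $\chi=\chi_0+o(1)$ uniformly on $\cD$, where
\[
 \chi_0(s)=\Bigl(1-\frac{F_*(s)}{(1+s)^N}\Bigr)^{1+\dim\mathfrak c}
           \prod_\nu\Bigl(1-\frac{F_\nu(s)}{(1+s)^N}\Bigr).
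\]
The product runs over the nonzero eigenvalues of $\Ap$, with multiplicity.
An idle site has transfer matrix $(1+s)^{-1}(I+O(\ell^2))$. Each of the
boundedly many gates contributes at most a power of $N$. If $|s|>N^{-1/4}$,
then $\operatorname{Re}s\ge0$ and $|1+s|^{-N/2}\le e^{-c\sqrt N}$. In that
case $T=o(1)$, and both determinants are $1+o(1)$.

Let $|s|\le N^{-1/4}$. The appended gates have transfer matrix $P+O(\delta)$,
where $P$ is fixed and acts as the identity on $R$. The remaining idle sites
give $(1+s)^{-N}(I+O(\delta))$. Lemma~\ref{lem:filter} yields
\[
 T(s)=(1+s)^{-N}\bigl(Q(s)\Pi+O(\delta)\bigr),
\]
where $Q:R\to R$ is the product of the bounded matrices $F+L$. Each $F$
preserves $R_0$ and $R_0^\perp$, and each $L$ is strictly block triangular for
this splitting. The eigenvalues of $Q$ are therefore those in the table. This
proves the claim.

\emph{Zeros of the approximate determinant.}
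If $\operatorname{Re}s\ge0$ and $|s|\ge\ell^2/2$, then $|F_*|\le2/\sqrt5$ and
$|1+s|\ge1$. On $\cD_0$ the factor containing $F_*$ is $s/(s+\ell^2)+o(1)$,
and on $\cD_\pm$ it is $1+o(1)$.

In the variable $S=s/\ell$, the function $F_\nu$ is a fixed M\"obius map with
pole $-1$. For real $\omega$,
\[
 |F_\nu(\ii\omega\ell)|^2=\frac{(1+\nu\omega)^2}{(1+\nu^2)(1+\omega^2)}\le1,
\]
with equality only at $\omega=\nu$. Thus $|F_\nu|<1$ on the closed right
half-plane and at infinity, except at $S=\ii\nu$, where $F_\nu=1$. For bounded
$S$, the corresponding factor of $\chi_0$ converges uniformly to
$1-e^{-2\pi S}F_\nu$. This limit has a zero in the closed right half-plane
only if $\nu=\pm1$. The zero is then $S=\ii\nu$, and it is simple because the
derivative there is $2\pi+\frac12$. Choose $c_*$ so that these limits have no
other zeros with $|S\mp\ii|\le c_*$.

Let $\cD'$ be $\cD$ with the interiors of the three discs removed. We have
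shown that $|\chi_0|\ge c>0$ on $\cD'$. By Rouch\'e's theorem, $J$ has exactly
\[
 1+\dim\mathfrak c+2m
\]
eigenvalues in $\cD$, where $m$ is the multiplicity of $\ii$ as an eigenvalue
of $\Ap$.

\emph{These eigenvalues come from symmetry.}
The centralizer of $A$ differs from that of $\Ap$ by replacing the factor
$U(m)$ with $U(m+1)$. Hence $\dim G=1+\dim\mathfrak c+2m$. The formula for
$u(X)$ and the estimate $X^*=\bar X+O(\ell)$ give
\begin{equation}\label{eq:span}
 \sum_iu(X_i^*)u(X_i^*)^\top\succeq cN^{-1}I,
\end{equation}
so the $G$-orbit has dimension $\dim G$. By equivariance, its tangent space is
$J$-invariant, and $J$ acts on it as $-\operatorname{ad}\xi$. Here $\xi$ is
$\sin\ell$ times the generator of rotations of $\R^2$. The eigenvalues of this
operator belong to $\{0,\pm\ii\sin\ell\}\subset\cD$. They exhaust the count,
so $\bar J$ has no eigenvalue in $\cD$.

\emph{The resolvent bound.}
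Let $s\in\cD'$. Solve $(s-J)x=f$ at the sites $1,\dots,N$, first with $x_0=0$.
Every product of at most $N$ idle transfer matrices is bounded, and the number
of gates is bounded. This solution therefore has norm at most $N^C|f|$. The
periodicity condition $x_N=x_0$ is restored by applying $(I-T)^{-1}$, which is
bounded because $T$ is bounded and $|\chi|\ge c/2$. Thus
$\|(s-J)^{-1}\|\le N^C$ on $\cD'$, after increasing $C$. The quotient
resolvent obeys the same bound. It is holomorphic in the three discs, so the
maximum principle gives~\eqref{eq:resolvent}.
\end{proof}

\section{Realization by Equal-Mass Softmax Attention}\label{sec:full}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $d\ge3$, take the sparse state of Proposition~\ref{prop:spectrum}. For
$d=2$, take one wire, no gates, and $X_k^*=-k$. In that case $J$ is circulant
with eigenvalues $(e^{-\ii j\ell}-1)\cos\ell$, $0\le j<N$,
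so~\eqref{eq:resolvent} and~\eqref{eq:span} again hold.

\emph{Weighted particles.}
Lemma~\ref{lem:masses} provides masses with ratios at most $e^{CN}$ such that
$m_{i''}/m_{i'}=o_i$ at every gate. At $X^*$, every softmax weight absent from
the sparse flow, including each self-weight, is at most $e^{-cN}$. For
$n\ge e^{C'N}$ with $C'$ large, choose positive integers
$n_i=nm_i/\sum_jm_j+O(1)$ with sum $n$. They have the same ratios as the
masses, up to relative errors $O(e^{-N})$.

Consider~\eqref{eq:model} with masses $n_i$. Since $B=O(N)$, the absent
weights remain exponentially small within distance $N^{-1}$ of $X^*$. Each
derivative costs at most a power of $N$. On that neighborhood, the weighted
and sparse vector fields therefore differ by $O(e^{-cN})$ in $C^2$, for a
smaller $c>0$.

Represent both quotient flows on the affine slice through $X^*$ normal to the
$G$-orbit, by projecting along the orbit directions. By~\eqref{eq:span}, this
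projection and its first two derivatives are bounded by a power of $N$ on a
ball of radius $N^{-C}$. On this ball the two quotient fields have $C^2$ norms
bounded by a power of $N$ and differ by $O(e^{-cN})$ in $C^2$.
By~\eqref{eq:resolvent} at $s=0$ and the contraction mapping theorem, the
weighted quotient field has a zero within $O(e^{-cN})$ of $X^*$. Its
linearization is $\bar J+O(e^{-cN})$. A Neumann series
and~\eqref{eq:resolvent} exclude eigenvalues with $\operatorname{Re}s\ge0$.
We obtain an attracting relative equilibrium of the weighted flow, whose
generator is exponentially close to $\xi$.

\emph{Equal masses.}
Replace particle $i$ by $n_i$ coincident particles of mass one. Coincident
queries have equal velocities and their weights as keys add, so this is a
relative equilibrium of the equal-mass flow with $n$ particles. Its
linearization has two complementary invariant subspaces. On perturbations that
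are constant within each group, it is the weighted linearization; this
subspace contains the tangent space of the $G$-orbit. On perturbations with
sum zero in each group, the first-order effects of moving the keys cancel.
Each copy of particle $i$ then evolves by the derivative with respect to its
query alone, which is $J_{ii}+O(e^{-cN})$. The matrices $J_{ii}$ are bounded,
have fixed size, and have eigenvalues with real part at most $-\ell^2$. These
splitting modes are therefore stable as well.

The relative equilibrium is attracting. It has at least $N$ distinct
positions, spans $\R^d$ by~\eqref{eq:span}, and contains nearly antipodal
pairs. The Gram matrix is a smooth $G$-invariant function, so it converges
exponentially on the basin. Since $N\asymp1/\eps$, the theorem follows.
\end{proof}

\begin{remark}[Where nonreciprocity enters]
The skew part moves the preferred key to $X+\frac54\e$, a quarter of a site
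beyond the main key. This offset is small enough for masses to enforce the
pursuit pattern, by~\eqref{eq:cost}. It is also longer than the short edges,
which gives the sign in~\eqref{eq:good}. For $A=0$ no masses can enforce the
pattern. Around any pursuit cycle the masses cancel from the product of the
ratios $p_{ii'}/p_{ii}$, and that product is at most one.
\end{remark}

\section{Discussion}
Attractive interactions do not by themselves force spherical attention to
collapse. The single-cluster theorem cannot be extended to any neighborhood of
the identity score matrix uniformly in temperature and token count. Full and
causal attention also have different long-time behavior: for the matrices of
Theorem~\ref{thm:main}, the causal flow collapses almost surely~\cite{KPR}.

The theorem is an existence result. Its constants are not explicit, and we
give no lower bound on the measure of the basin, so it makes no claim about
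typical inputs of a trained network. The state has only $O(1/|\eps|)$ distinct
positions; the exponential token count comes from their multiplicities. The
proof uses an invariant plane of $A$ and does not treat purely symmetric
perturbations. Whether every symmetric positive definite score matrix forces
almost-sure collapse, and how few tokens can avoid collapse for a given
$\eps$, are not settled here.

\appendix
\section{A Semigroup of Rank-One Operations}\label{app:semigroup}
We use the following accessibility theorem~\cite{JS}. If $X_1,\dots,X_p$
generate the Lie algebra of a connected Lie group, then the finite products of
the elements $e^{tX_i}$, $t\ge0$, form a set with nonempty interior.

\begin{lemma}[One negative pairing suffices]\label{lem:semigroup}
Let $v_0,\dots,v_p$ be vectors in a finite-dimensional real space and
$y_0,\dots,y_p$ linear functionals on it, with spans $U$ and $Y$. Suppose
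$y_0(v_0)<0$, and suppose the graph with an arrow $i\to j$ whenever
$y_j(v_i)\ne0$ is strongly connected. Then the semigroup $\cS$ generated by
the maps $I+h\,v_i\otimes y_i$, $h\ge0$, contains $I+v\otimes y$ for all
$v\in U$ and $y\in Y$ with $y(v)\in\{0,-1\}$.
\end{lemma}
\begin{proof}
Put $f=y_0/y_0(v_0)$, $P=v_0\otimes f$, and $D_x=I+(x-1)P$. The generators
include $D_x$ for all $x\le1$. Since $D_xD_{x'}=D_{xx'}$, we have $D_x\in\cS$
for every real $x$. The space $\mathfrak a=U\otimes Y$ is an associative
algebra. The invertible elements of $I+\mathfrak a$ form a Lie group $\cG$
with Lie algebra $\mathfrak a$ and identity component $\cG^0$. Let $\bar\cS$
be the closure of $\cS\cap\cG$ in $\cG$. Then $\bar\cS\cap\bar\cS^{-1}$ is a
closed subgroup. Its Lie algebra $\mathfrak h$ contains $P$.

\emph{Density.}
Consider the subspace $U_1=\{v\in U\cap\ker f:v\otimes f\in\mathfrak h\}$.
Suppose $y_j$ does not vanish on $\R v_0+U_1$, and choose $v'\in U_1$ with
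$y_j(v_0+v')\ne0$. Conjugation by $I+v'\otimes f$ shows that
$I+h\,v\otimes y\in\bar\cS$ for small $h\ge0$, where
\[
 v=v_j-f(v_j)v',\qquad y=y_j+y_j(v')f,\qquad y(v_0)\ne0.
\]
For every $h\ge0$,
\[
 D_x^{-1}\Bigl(I+\frac h{|x|}\,v\otimes y\Bigr)D_x
 \longrightarrow I\pm h\,y(v_0)\,(v-Pv)\otimes f\qquad(x\to\pm\infty).
\]
Hence $v-Pv\in U_1$, and so $v_j\in\R v_0+U_1$. Strong connectivity now gives
$U_1=U\cap\ker f$. The transposed argument gives $v_0\otimes y\in\mathfrak h$
for all $y\in Y$ with $y(v_0)=0$. For $v\in U_1$ and such $y$,
\[
 [v\otimes f,\ v_0\otimes y]=v\otimes y-y(v)P.
\]
These two families and $P$ therefore generate $\mathfrak a$ as a Lie algebra.
Thus $\mathfrak h=\mathfrak a$ and $\cG^0\subset\bar\cS$.

\emph{Exactness.}
Let $\mathfrak l$ be the Lie algebra generated by the $X_i=v_i\otimes y_i$.
Each $e^{tX_i}$ has the form $I+hX_i$, with $h\ge0$ when $t\ge0$. Conjugation
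by $I+hX_i$ preserves $\mathfrak l$ for small $h$, and hence, by rational
dependence on $h$, whenever it is defined. By density, $\cG^0$ preserves
$\mathfrak l$. So $\mathfrak l$ is an ideal containing $P$. Brackets with $P$
give the two families above, and $\mathfrak l=\mathfrak a$. By the
accessibility theorem, $\cS$ contains a nonempty open set $O\subset\cG^0$. For
$g\in\cG^0$, the open set $O^{-1}g$ meets $\cS$, so $g\in O\cS\subset\cS$.
Thus $\cG^0\subset\cS$, which covers the case $y(v)=0$.

\emph{Projections.}
If $y(v)=-1$, then $-v\otimes y$ is a rank-one idempotent in $\mathfrak a$.
These idempotents form a connected set. Indeed, their ranges fill the
complement of a proper projective subspace in the projective space of $U$, and
the fibers are affine spaces. Two nearby idempotents $P_1,P_2$ are conjugate
by $P_2P_1+(I-P_2)(I-P_1)\in\cG^0$. All of them are therefore conjugate to $P$
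under $\cG^0$, and $I+v\otimes y\in\cG^0D_0\cG^0\subset\cS$.
\end{proof}

\section{Masses That Select the Prescribed Keys}\label{app:masses}
\begin{lemma}[Selection by masses]\label{lem:masses}
There is a spacing $H$, depending only on $d$, with the following property.
For an equilibrium $X^*$ as in Lemma~\ref{lem:closing} and small $\eps$, there
are masses with $|\log m_i|\le CN$ such that $m_{i''}/m_{i'}=o_i$ at every
gate. With these masses, the weights in~\eqref{eq:model} at $X^*$ satisfy
$p_{ij}\le e^{-cN}$ unless $j$ is the main or auxiliary key of $i$. The same
holds for the single wire used when $d=2$.
\end{lemma}
\begin{proof}
We seek masses $m=e^{B\psi}$ with $\psi$ bounded. Work first on the infinite
reference configuration, $k\in\mathbb Z$. Let $x=\bar X_{a,k}$ be the main key
of a query, let $y=\bar X_{b,k-j}$ be any other key, and put $w=y-x$. The flat
score $\Sigma_0$ of $y$ is lower than that of $x$ by
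$\frac12|w|^2-\frac14w_\Theta$. After adding the periodic potential
$\psi_0(\bar X_{a,k})=-\theta_a/4$, the deficit becomes
\begin{equation}\label{eq:cost}
 \mathsf c(x,y)=\tfrac12|w|^2-\tfrac14j\ \ge\ \tfrac7{64}|w|^2 .
\end{equation}
The inequality uses $|w|\ge\frac45|j|$. In particular, $\mathsf c$ is bounded
below by a positive constant on distinct pairs.

\emph{Each edge is the unique cheapest path between its endpoints.}
The terms $j/4$ telescope along a path, so it suffices to compare sums of
squared lengths. An edge along a line has squared length less than $1$, and
an edge between lines has squared length less than $2$. Each change of line
costs at least $1$ in the $Z$-coordinates. A competing path therefore stays on
the line or lines of the edge. No point of those lines lies between the
endpoints in $\Theta$, so one step spans the entire gap and costs at least
$w_\Theta^2$ in that coordinate. Since all $\Theta$-coordinates are distinct,
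any further step adds a positive cost. This proves uniqueness.

\emph{A potential for one gate.}
Let $x_0,y_0$ be the main and auxiliary keys of a gate. Only finitely many
paths from $x_0$ have cost below a given bound. Hence there is
$\vartheta\in(0,1)$, common to the finitely many edge types, such that the
direct path remains cheapest when all other pair costs are multiplied by
$1-\vartheta$. Let $\operatorname{dist}(x_0,\cdot)$ be the cheapest-path cost
for these modified costs, and define
\[
 \psi_1(x)=\min\{\operatorname{dist}(x_0,x)-\mathsf c(x_0,y_0),\ 0\}.
\]
This function is bounded and supported within a bounded distance of $x_0$,
with bounds depending only on $d$. It satisfies
$\psi_1(y_0)-\psi_1(x_0)=\mathsf c(x_0,y_0)$. By the triangle inequality,
\begin{equation}\label{eq:slack}
 \psi_1(y)-\psi_1(x)\le(1-\vartheta)\,\mathsf c(x,y)
 \qquad\text{for all other pairs }x\ne y.
\end{equation}

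\emph{All gates on the sphere.}
Let $\psi$ be $\psi_0$ plus the sum of these functions over the gates,
repeated with period $N$. If $H$ is large, the supports are far apart. A pair
meeting two different supports then has such a large cost
that~\eqref{eq:slack} still holds for the sum. Thus, for the flat scores plus
$\psi$, every auxiliary key ties with its main key, and every other key loses
by a fixed positive amount.

For keys at bounded distance from the query, the exact scores at $X^*$ differ
from the flat scores by $O(\ell)$. For the remaining keys,~\eqref{eq:score}
gives $\Sigma\le C-c\Delta^2$ on $|\Delta|\le N/2$, and $\psi$ is bounded. A
fixed gap therefore persists for all keys. Finally, the prescribed odds at a
gate are $q/(B-q)$. Changing $\psi$ at its auxiliary key by
$O(\ell\log(1/\ell))$ produces these odds exactly, which is the identity
$m_{i''}/m_{i'}=o_i$. The changes involve distinct particles, none of them the
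main key of a gate, and preserve the gap. Since $B\asymp N$, the lemma follows.
\end{proof}

\begingroup\small\raggedright
\endgroup
\end{document}
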